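# Exact Parameter Ranges for a Hybrid Extragradient Algorithm for Common Solutions to Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Censor, Gibali, Reich and Sabach solve a consistent finite system of monotone, $\alpha$-Lipschitz variational inequalities by a hybrid extragradient algorithm with step size $\lambda<1/\alpha$ and cuts of relative depth $\gamma\le 1/2$. We determine how far these bounds can be raised. For constant $\lambda>0$ and $\gamma\in(0,1)$, the algorithm solves all such systems if and only if $\lambda\alpha<1$ and $\gamma\le1-\lambda\alpha/2$. We also find the exact ranges for inverse strongly monotone mappings and for affine skew mappings. For the latter, the limit on $\lambda\alpha$ is $\sqrt3$. Outside these ranges the algorithm fails on a single inequality in dimension at most four. With two inequalities, exceeding the critical depth at just one iteration can be fatal. The positive results rest on a sharp Fejér inequality for Korpelevich's operator.

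**Keywords:** Extragradient method · Haugazeau's method · Over-relaxation · Sharp constant · Variational inequality

**MSC:** 47H05 · 47J20 · 47J25 · 65K15

## 1 Introduction

This paper concerns the *Common Solutions to Variational Inequalities Problem* (CSVIP) of Censor, Gibali, Reich and Sabach [6].

**Problem 1.1** *Let $K_1,\dots,K_N$ be nonempty, closed and convex subsets of a real Hilbert space $\mathcal H$, and let $A_1,\dots,A_N:\mathcal H\to\mathcal H$. Find a point of $F:=\bigcap_i\mathrm{SOL}(A_i,K_i)$, where*
$$\mathrm{SOL}(A,K):=\{s\in K:\langle As,w-s\rangle\ge0\text{ for all }w\in K\}.$$

The algorithm of [6] applies to each inequality Korpelevich's extragradient operator [13],
$$Tx:=P_K\big(x-\lambda A P_K(x-\lambda Ax)\big).\tag{1.1}$$
It then cuts the space by the hyperplane through $x+\gamma(Tx-x)$ orthogonal to $x-Tx$. We call $\gamma$ the *depth* of the cut. For monotone, $\alpha$-Lipschitz mappings and $F\neq\emptyset$, strong convergence is proved in [6, Theorem 3.6] with $q:=\lambda\alpha<1$ and $\gamma\le1/2$.

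Deeper cuts discard more of the space at no extra cost, so one would like to know the largest admissible depth. For monotone mappings and $q<1$ we prove that
$$\langle x-Tx,x-s\rangle\ge\Big(1-\frac q2\Big)\|x-Tx\|^2\quad\text{for all }s\in\mathrm{SOL}(A,K),\tag{1.2}$$
or, equivalently,
$$\|Tx-s\|^2\le\|x-s\|^2-(1-q)\|x-Tx\|^2.\tag{1.3}$$
The constant is optimal for every $q\in(0,1)$.

**Example 1.2** In $\mathbb R^3$, let $K=\{(\xi,\eta,t):\eta=0\}$ and
$$\lambda A(\xi,\eta,t)=(p\eta+\sigma t,\,-p\xi,\,-\sigma\xi),\qquad p,\sigma>0,\quad p^2+\sigma^2=q^2.$$
Then $\lambda A$ is skew with norm $q$, and $\mathrm{SOL}(A,K)=\{0\}$. Take $\xi=(p-1)/(1+\sigma^2)$ and $x=(\xi,1,-1/\sigma-\sigma\xi)$. The inner projection in (1.1) is $(0,0,-1/\sigma)$, so $x-Tx=(-1,1,0)$. Hence
$$\frac{\langle x-Tx,x\rangle}{\|x-Tx\|^2}=\frac{1-\xi}2\longrightarrow1-\frac q2\quad\text{as }\sigma\to0.$$

Such an example does not by itself show that the algorithm fails. Old cuts are forgotten, so a solution that has been cut off may be recovered. Indeed, for one inequality and small $q$, the relaxed extragradient iteration converges beyond the range given by (1.3); see Proposition 5.1.

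Our main goal is to prove that the algorithm of [6] has no such margin. We obtain its exact parameter range for three classes of mappings, which cover the general, the minimization and the bilinear saddle-point versions of the CSVIP.

Subsection 1.1 discusses earlier results and Section 2 fixes the notation. Convergence in the enlarged ranges is proved in Section 3, and the counterexamples are constructed in Section 4. Section 5 treats special cases and over-relaxation.

### 1.1 Relation with previous work

1. The outer approximation scheme is due to Haugazeau [11]; see [1] and [7, Section 4.3] for its general theory, which assumes that each cut contains the solution set. Nadezhkina and Takahashi [14] combined it with the extragradient step. Their cuts, like those of [6], have depth at most $1/2$. Our Claims 3.8 and 3.9 follow these standard arguments.

2. Korpelevich's estimate, which is also [6, (3.12)], reads
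$$\|Tx-s\|^2\le\|x-s\|^2-(1-q^2)\|x-y\|^2,\qquad y=P_K(x-\lambda Ax).$$
Together with $\|x-Tx\|\le(1+q)\|x-y\|$, it gives (1.3) with the smaller constant $(1-q)/(1+q)$, that is, the depth $1/(1+q)$. This is the best earlier bound of which we are aware. The corresponding relaxation bound $2/(1+q)$ for Tseng's method appears in Boţ, Sedlmayer and Vuong [3]. Our gain comes from monotonicity at the pair $x,y$, which the classical estimate does not use.

3. Projection and contraction methods [4, 16] and Giselsson's projection correction [9] use other correction steps, with lengths computed at each iteration. Our counterexamples concern the operator (1.1) and do not restrict those methods.

4. Combining the defining inequalities into a sum of squares is the method of performance estimation [8]. It has been applied to the last iterate of the extragradient method in [5, 10], and [10] also studies cocoercivity properties of the unconstrained update. Pang [15] gives examples in which Haugazeau's method is slow with valid cuts.

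## 2 Preliminaries

For a nonempty, closed and convex set $K$, the projection $P_K$ is nonexpansive, and $z=P_Kx$ if and only if
$$z\in K\quad\text{and}\quad\langle x-z,w-z\rangle\le0\text{ for all }w\in K.\tag{2.1}$$
If $A$ is monotone and continuous, Minty's lemma states that $s\in K$ belongs to $\mathrm{SOL}(A,K)$ exactly when $\langle Aw,w-s\rangle\ge0$ for all $w\in K$. In particular, $\mathrm{SOL}(A,K)$ is closed and convex. See [2] for the standard facts used below.

**Remark 2.1** The mappings in [6] are allowed to be set-valued, but monotonicity and Lipschitz continuity on $\mathcal H$ force them to be single-valued (compare [12]). Given $u,u'\in A(x)$, choose $u_t\in A(x+t(u'-u))$ with $u_t\to u$ as $t\downarrow0$. Monotonicity gives $\langle u_t-u',u'-u\rangle\ge0$, whence $u=u'$.

**Definition 2.2** For $\alpha>0$ we consider three classes of mappings $A:\mathcal H\to\mathcal H$.

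(i) $\mathcal M(\alpha)$ consists of the monotone, $\alpha$-Lipschitz mappings.

(ii) $\mathcal I(\alpha)$ consists of the *inverse strongly monotone* mappings satisfying $\alpha\langle Ax-Ay,x-y\rangle\ge\|Ax-Ay\|^2$.

(iii) $\mathcal S(\alpha)$ consists of the *affine skew* mappings $Ax=Bx+f$, where $B^*=-B$ and $\|B\|\le\alpha$.

The last two classes are contained in the first. With each class $\mathcal C$ we associate a number $q_{\mathcal C}$ and a function $\Gamma_{\mathcal C}$ on $(0,q_{\mathcal C})$. Here and below, $r=r(q):=1+(1-q)^2$.

| $\mathcal C$ | $q_{\mathcal C}$ | $\Gamma_{\mathcal C}(q)$ |
|---|---|---|
| $\mathcal M$ | $1$ | $1-q/2$ |
| $\mathcal I$ | $1$ | $1-\dfrac{q^3}{4\big(r+\sqrt{r^2-q^5}\big)}$ |
| $\mathcal S$ | $\sqrt3$ | $1-q/2$ if $q\le1$, and $(3-q^2)/4$ if $q\ge1$ |

Each $\Gamma_{\mathcal C}$ is continuous and strictly decreasing, with values in $(0,1)$. We have $\Gamma_{\mathcal I}(q)=1-qm/4>3/4$, where
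$$m=m(q):=\frac{q^2}{r+\sqrt{r^2-q^5}}\in(0,1).$$
This number solves $q^3m^2-2rm+q^2=0$, which can be rewritten as
$$q^2(1-m)^2=(1-q)\,m\,(4+q^2m).\tag{2.2}$$

We describe one extragradient step from $x$ by
$$\begin{gathered}u=\lambda Ax,\qquad y=P_K(x-u),\qquad v=\lambda Ay,\qquad z=P_K(x-v)=Tx,\\ a=x-y,\qquad b=z-y,\qquad d=x-z=a-b,\qquad e=u-v.\end{gathered}\tag{2.3}$$
By (2.1), for every $w\in K$,
$$\langle v,w-y\rangle\ge\langle a-e,w-y\rangle\quad\text{and}\quad\langle d,z-w\rangle\ge\langle v,z-w\rangle.\tag{2.4}$$
Taking $w=z$ in the first inequality and $w=y$ in the second gives
$$\langle e-b,b\rangle\ge0.\tag{2.5}$$

## 3 The algorithm

The following is [6, Algorithm 3.1].

**Algorithm 3.1**

**Initialization:** *Choose $x^1\in\mathcal H$.*

**Iterative step:** *From $x^n$, compute*
$$\begin{cases}y_i^n=P_{K_i}(x^n-\lambda_i^nA_ix^n),\qquad z_i^n=P_{K_i}(x^n-\lambda_i^nA_iy_i^n),\\[2pt] C^n=\bigcap_{i=1}^N\{w:\langle x^n-z_i^n,x^n-w\rangle\ge\gamma_i^n\|x^n-z_i^n\|^2\},\\[2pt] W^n=\{w:\langle x^1-x^n,w-x^n\rangle\le0\},\\[2pt] x^{n+1}=P_{C^n\cap W^n}(x^1).\end{cases}$$

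Whatever the parameters,
$$\|w-x^1\|^2\ge\|x^n-x^1\|^2+\|w-x^n\|^2\quad\text{for all }w\in W^n.\tag{3.1}$$
Thus $\|x^n-x^1\|$ is nondecreasing for as long as the iterates exist.

Fix $\mathcal C\in\{\mathcal M,\mathcal I,\mathcal S\}$ and $\alpha>0$. We use the following conditions.

**Condition 3.2** *Every $A_i$ belongs to $\mathcal C(\alpha)$.*

**Condition 3.3** *$F\ne\emptyset$.*

**Condition 3.4** *All the $\lambda_i^n$ lie in a compact subinterval of $(0,q_{\mathcal C}/\alpha)$.*

**Condition 3.5** *There is $\varepsilon>0$ such that $\varepsilon\le\gamma_i^n\le\Gamma_{\mathcal C}(\alpha\lambda_i^n)$ for all $i$ and $n$.*

**Theorem 3.6** *Under Conditions 3.2–3.5, Algorithm 3.1 is well defined, and $\{x^n\}$, $\{y_i^n\}$ and $\{z_i^n\}$ converge strongly to $P_F(x^1)$.*

**Proof.** The proof consists of three claims.

**Claim 3.7** *Let $A\in\mathcal C(\alpha)$, $q=\lambda\alpha\in(0,q_{\mathcal C})$ and $s\in\mathrm{SOL}(A,K)$. Then*
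$$\langle x-Tx,x-s\rangle\ge\Gamma_{\mathcal C}(q)\|x-Tx\|^2\quad\text{for all }x\in\mathcal H.$$

**Proof.** In the notation (2.3), we must show that
$$\langle d,z-s\rangle+(1-\Gamma_{\mathcal C}(q))\|d\|^2\ge0.$$
Minty's lemma gives $\langle v,y-s\rangle\ge0$. Hence, by (2.4),
$$\langle d,z-s\rangle\ge\langle v,z-s\rangle\ge\langle v,b\rangle\ge\langle a-e,b\rangle.\tag{3.2}$$

*Monotone mappings with $q\le1$.* Expanding both sides verifies the identity
$$\begin{aligned}\langle a-e,b\rangle+\frac q2\|a-b\|^2={}&\frac{1-q}q\langle e-b,b\rangle+\frac{1-q}r\langle e,a\rangle\\&+\frac{q^2\|a\|^2-\|e\|^2}{2qr}+\frac{\|e-q(1-q)a-rb\|^2}{2qr}.\end{aligned}$$
The first three terms on the right are nonnegative by (2.5), monotonicity and Lipschitz continuity, respectively. Together with (3.2), this settles $\mathcal M$, and also $\mathcal S$ for $q\le1$.

*Skew mappings with $q\ge1$.* Here $\langle e,a\rangle=0$, so
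$$\langle a-e,b\rangle=\|a\|^2-\langle a-e,d\rangle\ge\|a\|^2-\sqrt{1+q^2}\,\|a\|\|d\|\ge-\frac{1+q^2}4\|d\|^2.$$
Now apply (3.2).

*Inverse strongly monotone mappings.* Put $\mu=m(4+q^2)/(4+q^2m)$. Then
$$\mu-m=\frac{q^2m(1-m)}{4+q^2m}>0,\qquad1-\mu=\frac{4(1-m)}{4+q^2m}>0,$$
and (2.2) yields
$$\frac{(\mu-m)^2}m+\frac{q^2}4(1-\mu)^2=(1-q)m.\tag{3.3}$$

Let $g=v-\lambda As$. The point $z-\mu b$ lies in $K$, so $\langle v-g,z-s\rangle\ge\mu\langle v-g,b\rangle$. Also, $\langle g,y-s\rangle\ge\|g\|^2/q$. Using the first and last inequalities of (3.2), we get
$$\begin{aligned}\langle d,z-s\rangle&\ge\frac{\|g\|^2}q+(1-\mu)\langle g,b\rangle+\mu\langle v,b\rangle\\&\ge\mu\langle a-e,b\rangle-\frac q4(1-\mu)^2\|b\|^2=:E.\end{aligned}$$
Finally,
$$\begin{aligned}E+\frac{qm}4\|d\|^2={}&\Big(\frac{2\mu}q-\mu-m\Big)\langle e-b,b\rangle+m\Big(\langle e,a\rangle-\frac{\|e\|^2}q\Big)\\&+\frac mq\Big\|e-\frac q2d-\frac\mu mb\Big\|^2.\end{aligned}$$
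To check this identity, substitute $a=d+b$. The coefficients of $\|b\|^2$ agree by (3.3), and all the others agree identically. Since $q<1$ and $\mu>m$, every term on the right is nonnegative. ■

**Claim 3.8** *Let $A\in\mathcal C(\alpha)$, and let $T_k$ be given by (1.1) with step sizes $\lambda_k$ in a compact subinterval of $(0,q_{\mathcal C}/\alpha)$. If $\{x_k\}$ is bounded and $x_k-T_kx_k\to0$, then the inner projections $y_k$ satisfy $x_k-y_k\to0$, and every weak cluster point of $\{x_k\}$ lies in $\mathrm{SOL}(A,K)$.*

**Proof.** For $\mathcal M$ and $\mathcal I$, inequality (2.5) gives $\|b\|\le q\|a\|$, so $\|a\|\le\|d\|/(1-q)$. For $\mathcal S$, it gives
$$\|a-d\|^2\le-\langle e,d\rangle\le q\|a\|\|d\|,$$
so $\|a\|\le(2+q)\|d\|$. In all cases $a_k\to0$ and $e_k\to0$. For $w\in K$, monotonicity and (2.4) give
$$\lambda_k\langle Aw,w-y_k\rangle\ge\langle a_k-e_k,w-y_k\rangle\longrightarrow0.$$
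Weak cluster points lie in $K$, and Minty's lemma applies. ■

**Claim 3.9** *The iterates exist and converge strongly to $x^*:=P_F(x^1)$.*

**Proof.** Claim 3.7 gives $F\subseteq C^n$. If $F\subseteq W^n$, then $x^{n+1}$ exists and $F\subseteq W^{n+1}$ by (2.1). Since $W^1=\mathcal H$, all the iterates exist.

By (3.1), the numbers $\|x^n-x^1\|$ increase to a limit $\ell\le\|x^*-x^1\|$, and $x^{n+1}-x^n\to0$. From $x^{n+1}\in C^n$ we obtain
$$\varepsilon\|x^n-z_i^n\|\le\|x^{n+1}-x^n\|\longrightarrow0.$$
By Claim 3.8, $x^n-y_i^n\to0$ and $\{x^n\}$ has a weak cluster point in $F$. Weak lower semicontinuity of the norm gives $\ell\ge\|x^*-x^1\|$. Now (3.1) with $w=x^*$ shows that $x^n\to x^*$. ■

Theorem 3.6 follows. ■

## 4 The counterexamples

**Definition 4.1** Algorithm 3.1 *fails* if some set $C^n\cap W^n$ is empty, or else $\liminf_n\operatorname{dist}(x^n,F)>0$.

By (3.1), the algorithm fails whenever, for some $n$,
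$$\operatorname{dist}(x^1,C^n\cap W^n)>\|x^1\|+\sup_{s\in F}\|s\|.\tag{4.1}$$

**Theorem 4.2** *Let $\mathcal C\in\{\mathcal M,\mathcal I,\mathcal S\}$ and $\alpha>0$. In each of the following cases there are a CSVIP in dimension at most four, satisfying Conditions 3.2 and 3.3, and a starting point for which Algorithm 3.1 fails.*

*(i) $N\ge1$, $\lambda_i^n\equiv\lambda>0$, $\gamma_i^n\equiv\gamma\in(0,1)$, and either $\alpha\lambda\ge q_{\mathcal C}$ or $\gamma>\Gamma_{\mathcal C}(\alpha\lambda)$.*

*(ii) $N\ge2$, the parameters $\lambda_i^n=\lambda_n\in(0,q_{\mathcal C}/\alpha)$ and $\gamma_i^n=\gamma_n>0$ do not depend on $i$, and $\gamma_n>\Gamma_{\mathcal C}(\alpha\lambda_n)$ for at least one $n$.*

We need a point at which the cut is too deep, together with a way of steering the iterates to it from a distant starting point.

**Definition 4.3** Let $\lambda>0$ and $\gamma\in(0,1)$. A *trap* for $(\lambda,\gamma)$ consists of a mapping $A\in\mathcal C(\alpha')$ with $\alpha'<\alpha$, a closed convex set $K$ and a point $x$, such that $z:=Tx$ and $d:=x-z\ne0$ have the following properties.

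(T1) The number $G:=\langle d,x\rangle/\|d\|^2$ lies in $(0,\gamma)$.

(T2) $0\in\mathrm{SOL}(A,K)$ and $\sup\{\|s\|:s\in\mathrm{SOL}(A,K)\}<\min\{G,\gamma-G\}\|d\|$.

(T3) There are a point $c$ and numbers $\kappa>0$ and $\tau>\tau_0>0$ such that $\langle d,x-c\rangle=(1-\gamma)\tau\|d\|^2$ and
$$T(c+td)=c+\kappa(\tau-t)_+(z-c)\quad\text{for all }t\ge\tau_0.$$

Property (T3) makes the iterates travel along a ray towards $c$. Just past $t=\tau$ the cut tilts slightly, and the large distance to $x^1$ magnifies this tilt into a jump to a point near $x$.

**Proof of Theorem 4.2.** We construct traps in two claims and use them in two more.

**Claim 4.4** *Let $q=\alpha\lambda$ and $\gamma\in(0,1)$, and suppose that $q\ge\sqrt3$ or $\gamma>\Gamma_{\mathcal S}(q)$. Then there is a trap in $\mathbb R^4$ in which $A$ is linear and skew and $K$ is the convex hull of four points.*

**Proof.** *Step 1: the vectors.* We find a skew matrix $B$ and vectors $x,d$ such that, with $y=x-Bx$ and $z=x-d$,
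$$\|B\|<q,\qquad\langle d,y\rangle<0<\langle d-By,z\rangle,\qquad0<\langle d,x\rangle<\gamma\|d\|^2.\tag{4.2}$$
Choose $p\in(0,q)$, $\beta$ and $k$ with
$$0<k<\frac{p^2}4-(1-\beta)^2\quad\text{and}\quad0<\beta-k<\gamma.$$
If $q\le1$, take $\beta\in(1-q/2,\gamma)$, $p\in(2-2\beta,q)$ and $k$ small. If $q>1$, take $\beta=1/2$, then $k\in(0,1/2)$ with $1/2-\gamma<k<(q^2-1)/4$, and then $p$ close to $q$.

Regard $\mathbb R^3$ as $\mathbb C\times\mathbb R$, with the real inner product. Put $v_0=1-\mathrm ip$ and $d_0=(\beta+\mathrm ip/2)^{-1}$. Since $d_0=|d_0|^2(\beta-\mathrm ip/2)$, we have
$$\langle d_0,1\rangle=\beta|d_0|^2,\qquad\langle d_0-v_0,1-d_0\rangle=\Big(\frac{p^2}4-(1-\beta)^2\Big)|d_0|^2.$$
For $\sigma>0$ define
$$B(\zeta,t)=(\mathrm ip\zeta+\sigma tv_0,\,-\sigma\langle v_0,\zeta\rangle),$$
$$y=(0,1/\sigma),\qquad x=(I-B)^{-1}y,\qquad d=(d_0,-\sigma k|d_0|^2).$$
Then $By=(v_0,0)$ and $\langle d,y\rangle=-k|d_0|^2$. As $\sigma\to0$, we have $\|B\|\to p$, $\|d\|\to|d_0|$ and $x-y=(I-B)^{-1}By\to(1,0)$. Consequently,
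$$\langle d,x\rangle\to(\beta-k)|d_0|^2,\qquad\langle d-By,z\rangle\to\Big(\frac{p^2}4-(1-\beta)^2-k\Big)|d_0|^2.$$
So (4.2) holds for small $\sigma$.

Embed these data in $\mathbb R^4$. The conditions (4.2) are open in $(B,x,d)$, with $B$ ranging over skew matrices. The polynomial $\det(d,Bd,Bx,B^2x)$ is not identically zero: let $B$ be a quarter turn on each of two orthogonal planes, with $x$ in one and $d$ in the other. After a small perturbation we may therefore assume that it does not vanish. Then $d,Bd,By,Bz$ form a basis of $\mathbb R^4$.

*Step 2: the set.* Put $G=\langle d,x\rangle/\|d\|^2$ and $\tau=G/(1-\gamma)$. For $L>0$, define $c$ by
$$\langle d,c\rangle=\langle By,c\rangle=0,\qquad\langle Bz,c\rangle=\tau(1-G)\|d\|^2,\qquad\langle Bd,c\rangle=-L.$$
We have $\|c\|\to\infty$ as $L\to\infty$. Fix $L$ so large that, for $w\in\{0,y,z\}$ and $t\ge\tau/2$,
$$\langle z-c,w-c\rangle>0\quad\text{and}\quad t\big(\langle d-Bd,w\rangle-L\big)+\langle Bw,c\rangle\le0.\tag{4.3}$$
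Let $A=B/\lambda$ and $K=\operatorname{conv}\{c,-\delta c,y,z\}$, where $\delta>0$ will be chosen in Step 3.

The inner projection at $x$ is $y$. The vector $x-By-z=d-By$ is orthogonal to $c$. By (4.2), its inner product with $y$ is negative and its inner product with $z$ is positive. Thus $Tx=z$ by (2.1), and (T1) holds.

*Step 3: the solutions.* Clearly $0$ is a solution. Any solution can be written as $s=s_1c+s_2y+s_3z$ with $s_1\ge-\delta$ and $s_2,s_3\ge0$. By skewness, it satisfies $\langle Bs,w\rangle\ge0$ for all $w\in K$.

Testing with $c$ and $-\delta c$ gives $s_3=0$. Testing with $z$ then gives
$$s_1\langle Bz,c\rangle\le s_2\langle By,z\rangle.$$
Here $\langle Bz,c\rangle>0$, while $\langle By,z\rangle<\langle d,z\rangle=(G-1)\|d\|^2<0$. Hence $-\delta\le s_1\le0$ and $s_2=O(\delta)$. So (T2) holds for small $\delta$.

*Step 4: the ray.* The equality in (T3) follows from $\langle d,c\rangle=0$ and the choice of $\tau$. Observe that
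$$K\subseteq K':=c+\operatorname{cone}\{w-c:w=0,y,z\}.$$
Let $x_t=c+td$ with $t\ge\tau/2$. The second expression in (4.3) equals $\langle x_t-Bx_t-c,w-c\rangle$. The inner projection at $x_t$ is therefore $c$, and $Tx_t=P_K(c+f)$, where $f=td-Bc$.

The inner products of $f$ with $-c$, $y-c$ and $z-c$ are, respectively,
$$0,\qquad t\langle d,y\rangle<0,\qquad(\tau-t)(1-G)\|d\|^2.$$
Set $\kappa=(1-G)\|d\|^2/\|z-c\|^2$ and $f_0=\kappa(\tau-t)_+(z-c)$. Then $f-f_0$ is orthogonal to $f_0$. By (4.3), it has nonpositive inner product with all three generators of the cone. Thus $P_{K'}(c+f)=c+f_0$. This point belongs to $K$ when $\kappa(\tau-t)\le1$, which proves (T3). ■

**Claim 4.5** *Let $q=\alpha\lambda<1$ and $\Gamma_{\mathcal I}(q)<\gamma<1$. Then there is a trap for the class $\mathcal I$ in $\mathbb R^2$ in which $A$ is the gradient of a convex function and $K$ is a half-line.*

**Proof.** Choose $p\in(0,q)$ with $\Gamma_{\mathcal I}(p)<\gamma$, and now write $m=m(p)$. Put
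$$\beta=\frac{4+p^2m}{2(1-m)}>2,\qquad\eta=2\sqrt{\beta+(1-p)\beta^2/p^2},$$
$$x=(1+p-\beta,\eta),\qquad y=(1,0),\qquad w=(1-\beta/p,\eta/2).$$
Let $Z=\operatorname{conv}\{0,y,w\}$ and $\lambda A=pP_Z$. The projection $P_Z$ is firmly nonexpansive, so $A\in\mathcal I(p/\lambda)$. It is also the gradient of the convex function $(\|\cdot\|^2-\operatorname{dist}^2(\cdot,Z))/2$. Let $K=(-\infty,c_1]\times\{0\}$, with $c_1>1$ to be specified.

We have $x-w=(p+(1-p)\beta/p,\eta/2)$. Hence $\langle x-w,y-w\rangle=0$ and $\langle x-w,-w\rangle<0$, so $P_Zx=w$. The inner projection at $x$ is therefore $y$, and
$$z=(1-\beta,0),\qquad d=(p,\eta).$$
By (2.2), $2(1-p)m\beta=p^2(1-m)$. It follows that
$$m\|d\|^2=mp^2+4m\beta+2\beta(1-m)=4(\beta-1).$$
Thus $G=1-p(\beta-1)/\|d\|^2=1-pm/4=\Gamma_{\mathcal I}(p)$, which gives (T1).

The origin is a solution. Any solution $s$ satisfies $0\ge\langle P_Zs,s\rangle\ge\|P_Zs\|^2$, so $\langle s,y\rangle\le0$ and $\langle s,w\rangle\le0$. Since $s$ lies on the horizontal axis and the first coordinates of $y$ and $w$ have opposite signs, $s=0$. This gives (T2).

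Finally, take
$$\tau=1,\qquad c_1=(G+\gamma-1)\|d\|^2/p,\qquad c=(c_1,0).$$
We have $c_1>1$ because $G,\gamma>3/4$ and $\|d\|^2>8$. The equality in (T3) holds by construction.

All points of $Z$ have first coordinate at most $1$. Hence, if $\tau_0<1$ is close to $1$, the inner projection at $c+td$ lies in $[1,c_1]\times\{0\}$ for all $t\ge\tau_0$. On this segment $\lambda A=(p,0)$. Therefore
$$T(c+td)=c-(1-t)_+(p,0),$$
which is (T3) with $\kappa=p/(c_1+\beta-1)$. ■

**Claim 4.6** *Given a trap for $(\lambda,\gamma)$, Algorithm 3.1 with $N=1$ and these constant parameters fails from some starting point.*

**Proof.** Let $w$ be the component of $z-c$ orthogonal to $d$. By (T3),
$$x=c+(1-\gamma)\tau d+w.\tag{4.4}$$
For large $\rho$, put $t_\rho=\tau-\tau/(\kappa\rho)$. The ratio $\rho/t_\rho$ is continuous and tends to infinity. So there are arbitrarily large $\rho$ for which $(1-\gamma)^{j-1}\rho=t_\rho$ with $j$ a positive integer. Take such a $\rho$ and start from $x^1=c+\rho d$. The constants in the estimates below depend only on the trap.

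If an iterate is $c+td$ with $\tau\le t\le\rho$, its image under $T$ is $c$, and the next iterate is $c+(1-\gamma)td$. For large $\rho$ we have $t_\rho/(1-\gamma)\ge\tau$ and $t_\rho\ge\tau_0$. Hence $x^j=c+t_\rho d$, and
$$d^j:=x^j-Tx^j=t_\rho d-\frac\tau\rho(z-c)=\tau\Big(\big(1+O(\rho^{-1})\big)d-\frac w\rho\Big).$$
The component of $d$ orthogonal to $d^j$ is therefore $d_\perp=w/\rho+O(\rho^{-2})$. Since $x^1-x^j=(\rho-t_\rho)d$, equation (4.4) gives
$$P_{C^j}(x^1)=x^j-\gamma d^j+(\rho-t_\rho)d_\perp=x+O(\rho^{-1}).$$
For large $\rho$ this point belongs to $W^j$, because $\langle d,x-x^j\rangle\to-\gamma\tau\|d\|^2<0$. So it is $x^{j+1}$.

As $T$ is Lipschitz continuous, $d^{j+1}:=x^{j+1}-Tx^{j+1}=d+O(\rho^{-1})$. The unit vectors $\nu=d^{j+1}/\|d^{j+1}\|$ and $x^1/\|x^1\|$ differ by $O(\rho^{-1})$, so their inner product is $1-O(\rho^{-2})$. Consequently,
$$\begin{aligned}\operatorname{dist}(x^1,C^{j+1})&=\langle\nu,x^1-x^{j+1}\rangle+\gamma\|d^{j+1}\|\\&=\|x^1\|+(\gamma-G)\|d\|+O(\rho^{-1}).\end{aligned}$$
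By (T2), inequality (4.1) holds for large $\rho$. ■

These three claims prove (i) for $N=1$, except when $\mathcal C\in\{\mathcal M,\mathcal I\}$ and $\alpha\lambda\ge1$. In that case take $K=\mathbb R$ and $A=I/\lambda$. Then $T=I$ and $F=\{0\}$, and the algorithm remains at any starting point $x^1\neq0$. For larger $N$, repeat the same inequality.

**Claim 4.7** *Assertion (ii) holds.*

**Proof.** Let $n$ be the first index with $\gamma_n>\Gamma_{\mathcal C}(\alpha\lambda_n)$. Choose $\gamma$ strictly between $\Gamma_{\mathcal C}(\alpha\lambda_n)$ and $\min\{\gamma_n,1\}$. Claim 4.4 or 4.5 provides a trap $(A,K,x)$ for $(\lambda_n,\gamma)$.

Let $Q$ be the identity on $\mathbb Rx$ and minus the identity on $x^\perp$. Consider the two inequalities $(A,K)$ and $(QAQ,QK)$, repeating the first if $N>2$. Both mappings belong to $\mathcal C(\alpha')$, and $0\in F$.

Let $T_k$ be the operator (1.1) for $(A,K)$ with step size $\lambda_k$, and put $d_k(t)=tx-T_k(tx)$ for $t\ge1$. Since $\|x\|\ge G\|d\|$, property (T2) shows that $tx$ is not a solution. By Claim 3.8, applied to a constant sequence, $d_k(t)\ne0$. Claim 3.7 then gives
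$$t\langle d_k(t),x\rangle\ge\Gamma_{\mathcal C}(\alpha'\lambda_k)\|d_k(t)\|^2>0.$$
We may thus define on $[1,\infty)$ the continuous function
$$f_k(t):=t-\gamma_k\frac{\|d_k(t)\|^2}{\langle d_k(t),x\rangle},\qquad\text{which satisfies}\qquad\Big(1-\frac{\gamma_k}{\Gamma_{\mathcal C}(\alpha'\lambda_k)}\Big)t\le f_k(t)<t.$$

Suppose that $x^1=t_1x$ and $x^k=tx$, with $1\le t\le t_1$. The set $C^k\cap W^k$ is invariant under $Q$, and it meets $\mathbb Rx$ in $\{t'x:t'\le f_k(t)\}$. Uniqueness of the projection gives $x^{k+1}=f_k(t)x$.

For $k<n$ we have $\gamma_k\le\Gamma_{\mathcal C}(\alpha\lambda_k)<\Gamma_{\mathcal C}(\alpha'\lambda_k)$, so the range of $f_k$ contains $[1,\infty)$. Working backwards from $t_n=1$, we can therefore choose $t_1$ so that $x^n=x$. Then $x^{n+1}=(1-\gamma_n/G)x$, and
$$\|x^{n+1}-x^1\|=\|x^1\|+(\gamma_n/G-1)\|x\|\ge\|x^1\|+(\gamma-G)\|d\|.$$
Again (4.1) follows from (T2). ■

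Both parts of Theorem 4.2 are now established. ■

## 5 Applications

### 5.1 The Common Minimizer Problem

Let $A_i=\nabla g_i$, where each $g_i$ is convex on $\mathcal H$ with $\alpha$-Lipschitz gradient (compare [6, Subsection 4.2]). By the Baillon–Haddad theorem, $A_i\in\mathcal I(\alpha)$. All our counterexamples for $\mathcal I$ are gradients of convex functions, so the critical depth for this problem is exactly $\Gamma_{\mathcal I}(q)$.

This depth equals $1-q^3/16+O(q^4)$ as $q\to0$ and decreases to $3/4$ as $q\to1$. Hence the largest depth that is safe for every $\lambda<1/\alpha$ is $3/4$ for common minimizers. For general monotone mappings it is the value $1/2$ used in [6].

### 5.2 The Common Saddle-Point Problem

Bilinear saddle-point problems (see [6, Subsection 4.3]) give mappings in $\mathcal S(\alpha)$. Theorem 3.6 therefore admits every constant step size $\lambda<\sqrt3/\alpha$, provided that $0<\gamma\le\Gamma_{\mathcal S}(\lambda\alpha)$.

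These bounds remain sharp for this subclass. Replace each skew pair $(A,K)$ of Section 4 by the function $\langle u_1,Au_2\rangle$ on $K\times K$. The associated mapping is $(u_1,u_2)\mapsto(Au_2,Au_1)$. The value of this game is zero, so its saddle points form the set $\mathrm{SOL}(A,K)\times\mathrm{SOL}(A,K)$. Started at $(x^1,x^1)$, the algorithm produces the points $(x^n,x^n)$ and fails as before.

### 5.3 Over-relaxed extragradient steps

Let $T_i$ be the operator (1.1) for $(A_i,K_i)$, and consider the direct method
$$x^{n+1}=x^n+\theta(T_{i(n)}x^n-x^n),\tag{5.1}$$
where $i(n)$ runs cyclically through $1,\dots,N$. In contrast with Algorithm 3.1, its range for small $q$ depends on whether there is one inequality or two.

**Proposition 5.1** *Consider (5.1) with $A_i\in\mathcal M(\alpha)$, $F\neq\emptyset$ and $q=\lambda\alpha\in(0,1)$.*

*(i) If $0<\theta<2-q$, the iterates converge weakly to a point of $F$.*

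*(ii) If $\theta>2-q$, there is an example in $\mathbb R^3$ with $N=2$ and $\|x^n\|\to\infty$.*

*(iii) There is an absolute constant $M_0$ such that, if $N=1$ and $1\le\theta\le2-M_0q^{3/2}$, the iterates converge weakly to a point of $F$.*

**Proof.** (i) By (1.2), for $s\in F$,
$$\|x^{n+1}-s\|^2\le\|x^n-s\|^2-\theta(2-q-\theta)\|x^n-T_{i(n)}x^n\|^2.$$
So $\|x^n-s\|$ converges and $x^{n+1}-x^n\to0$. Since the control is cyclic, Claim 3.8 places all weak cluster points in $F$. Opial's lemma gives weak convergence.

(ii) In Example 1.2, the operator $R=I+\theta(T-I)$ is linear, and $\|Rx\|>\|x\|$ for small $\sigma$. Write $Rx=\varrho Qx$, where $\varrho>1$ and $Q$ is an orthogonal involution. The pair $(QAQ,QK)$ has the relaxed operator $QRQ$, and $(QRQ)Rx=\varrho^2x$. Start at $x^1=x$.

(iii) Taking $M_0\ge3$ ensures that $q\le1/2$. Put $\delta=2-\theta$. We use (2.3) at the current iterate and primes at the next one, and $M$ denotes absolute constants. From $\|a\|\le2\|d\|$ and Lipschitz continuity,
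$$\|d'\|\le M\|d\|,\qquad\|b\|,\ \|e\|,\ \|b'\|,\ \|v'-v\|\le Mq\|d\|.$$
By (3.2), for $s\in F$,
$$\|x'-s\|^2\le\|x-s\|^2-\theta\delta\|d\|^2-2\theta\langle d,b\rangle+Mq^2\|d\|^2.\tag{5.2}$$

Let $\Delta=d'-d$, so that $y-z'=\theta d+\Delta-b$. The vectors $a-u$ and $d'-v'$ are normal to $K$ at $y$ and $z'$, respectively. Hence
$$0\le\langle b-e-\Delta,\theta d+\Delta-b\rangle+\langle v'-v,y-z'\rangle.$$
Monotonicity gives $\langle v'-v,y-z'\rangle\le-\langle v'-v,b'\rangle$ and $-\langle e,d\rangle\le\langle e,b\rangle$. Both right-hand sides are at most $Mq^2\|d\|^2$. Since $\theta\le2$, we also have $-\langle\Delta,\theta d+\Delta\rangle\le\frac\theta2(\|d\|^2-\|d'\|^2)$. Therefore
$$-2\theta\langle d,b\rangle\le\theta(\|d\|^2-\|d'\|^2)+Mq\|d\|\|\Delta\|+Mq^2\|d\|^2.\tag{5.3}$$

Let $J$ be the resolvent of $\lambda A+N_K$, where $N_K$ is the normal cone mapping, and put $h=x-Jx$. The point $Jx$ is the fixed point of the $q$-contraction $w\mapsto P_K(x-\lambda Aw)$, and $z$ is the second iterate of this contraction from $x$. Thus $\|d-h\|\le q^2\|h\|\le Mq^2\|d\|$, and so
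$$\|\Delta\|\le\|h'-h\|+Mq^2\|d\|.$$
Firm nonexpansiveness of $I-J$ gives $\theta\langle h'-h,d\rangle\le-\|h'-h\|^2$, whence
$$\|h'\|^2-\|h\|^2\le-\frac\delta2\|h'-h\|^2+Mq^2\|d\|\|h'-h\|.\tag{5.4}$$

Set $V=\|x-s\|^2+\theta\|d\|^2+\|h\|^2/q$. Combining (5.2)–(5.4), we obtain
$$\begin{aligned}V'-V&\le-(\delta-Mq^2)\|d\|^2+Mq\|d\|\|h'-h\|-\frac\delta{2q}\|h'-h\|^2\\&\le-\Big(\delta-Mq^2-\frac{Mq^3}\delta\Big)\|d\|^2.\end{aligned}$$
If $\delta\ge M_0q^{3/2}$ with $M_0$ large, the last expression is at most $-\delta\|d\|^2/2$. Then $V$ converges, $d$ and $h$ tend to zero, and so $\|x^n-s\|$ converges. Claim 3.8 and Opial's lemma complete the proof. ■

We do not know whether the exponent $3/2$ in (iii) is optimal.
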